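# Lopsided convergence without tightness: the limit sets of maxinf-points

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which sets can be limits of the maxinf-points of bivariate functions that converge lopsided in finite dimensions. For functions convex in the minimized variable, we find all pairs consisting of a nonempty limit set and a finite limit value. This yields a condition on the limit function alone that is necessary and sufficient for dropping the tightness hypothesis from the convergence theorem of Jofré and Wets, provided the maxinf value is not $-\infty$. For Ky Fan functions on compact sets that vanish on the diagonal, the limit sets are exactly the closed sets of solutions of the limit inequality that meet every compact, relatively open set of solutions of nonzero index. The limit function may be discontinuous, and its domain need not be closed or bounded. When the diagonal is only nonnegative, we describe the limits of the solution sets of Ky Fan's Inequality for domains of dimension other than one.

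**Keywords** Lopsided convergence · Maxinf-points · Ky Fan functions · Topological degree

**Mathematics Subject Classification** 49J45 · 47H11 · 47J20 · 90C31 · 90C47

## 1 Limits of maxinf-points

Variational inequalities, fixed point problems and many equilibrium problems ask for a *maxinf-point* of a function $F:C\times D\to\mathbb R$, that is, a maximizer of $g=\inf_{y\in D}F(\cdot,y)$. Lopsided convergence, which goes back to Attouch and Wets [1], was designed to pass to the limit in such problems. The main theorem of Jofré and Wets [14, Theorems 3 and 4] states that if $F^\nu$ converges lopsided and *ancillary-tightly* to $F$, then cluster points of maxinf-points of the $F^\nu$ are maxinf-points of $F$, and the associated values converge. Applied to Ky Fan functions on compact sets, it gives their extension of Ky Fan's Inequality [14, Theorem 9].

Applications were developed in [6, 15, 17]. Royset and Wets [22] allowed domains that are not products and quantified the convergence; see [4] for recent work on value functions and solution mappings. As far as we know, two questions have remained open in this theory. First, tightness concerns the approximating sequence, and it cannot hold if $g=-\infty$ somewhere on $C$, as is typical for variational inequalities on unbounded sets. For which $F$ can it be dropped? Second, the theorem gives only an inclusion. It does not say that cluster points exist, and its converse [14, Theorem 5] concerns approximate maxinf-points. Which sets are limits of exact ones?

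We answer both questions for functions on finite-dimensional spaces that are convex in $y$. With no condition on the diagonal, a single number attached to $F$ determines all nonempty limit sets with finite limit values (Theorem 2). When Ky Fan functions on compact sets vanish on the diagonal, as in the usual formulations of the problems above, the answer is topological (Theorem 3). It tells us exactly when cluster points must exist and which solutions must be approached. Under a Lipschitz condition, the full solution sets converge for almost every linear tilt (Corollary 3). For Ky Fan's own hypothesis, a nonnegative diagonal, both mechanisms act together (Theorem 4). That last description excludes one-dimensional domains, where it can fail.

Several ingredients are known. Theorem 1 localizes the argument of [14] and combines it with a standard property of epi-convergence, cf. [21, Sect. 7.E]. A one-dimensional criterion for the stability of convex infima is in [19]. The outer inclusion for equilibrium problems is also known, cf. [6, 15, 17]. Degree theory for continuous variational inequalities is treated in [9]. Essential components originate with Kinoshita [16], and Yu and Xiang [23] obtained them for Ky Fan's Inequality on a fixed compact set under uniform perturbations. The model for Theorem 3 is O'Neill's theorem [18] on the fixed points of uniformly close continuous maps. It has counterparts for zero sets [11] and finite games [12], and our use of Hopf's theorem followed by a rescaling comes from this line of work. What we add is an index that survives lopsided convergence, and constructions showing that the resulting restrictions on limit sets are the only ones.

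## 2 Lopsided limits

Let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty. We extend $F:C\times D\to\mathbb R$ by $+\infty$ when $y\notin D$, and by $-\infty$ when $y\in D$ and $x\notin C$. Put
$$g(x)=\inf_yF(x,y),\qquad \operatorname{val}F=\sup g,\qquad M(F)=\operatorname{argmax}_Cg,\qquad S(F)=\{x\mid g(x)\ge0\}.$$
The symbols $C^\nu,D^\nu,g^\nu$ refer to $F^\nu$. Limits of sets are in the Painlevé–Kuratowski sense. Closed and open balls are written $B(x,r)$ and $B^\circ(x,r)$.

**Definition 1** (lop-convergence; [14, Definition 5, Proposition 4]) The functions $F^\nu$ *lop-converge* to $F$ if

(a) for all $x^\nu\to x\in\mathbb R^n$ and $y\in D$, there exist $y^\nu\to y$ with $\limsup F^\nu(x^\nu,y^\nu)\le F(x,y)$;

(b) every $x\in C$ has a *recovery sequence* $x^\nu\to x$, meaning that $\liminf F^\nu(x^\nu,y^\nu)\ge F(x,y)$ whenever $y^\nu\to y\in\mathbb R^m$.

A point $x\in C$ is *tight* if it has a recovery sequence such that, for each $\varepsilon>0$, some compact set $B$ satisfies $\inf_BF^\nu(x^\nu,\cdot)\le g^\nu(x^\nu)+\varepsilon$ for all large $\nu$. The convergence is *ancillary-tight* if every point of $C$ is tight.

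These conditions pass to subsequences. Along a recovery sequence, $F^\nu(x^\nu,\cdot)$ epi-converges to $F(x,\cdot)$, which is therefore lsc. Condition (a) gives
$$\limsup g^\nu(x^\nu)\le g(x)\quad\text{whenever }x^\nu\to x.\tag{1}$$
Condition (b) gives, for a recovery sequence and a compact set $B$,
$$\liminf\ \inf_BF^\nu(x^\nu,\cdot)\ge\inf_BF(x,\cdot)>-\infty.\tag{2}$$
At a tight point, (1) and (2) show that $g(x)$ is finite and that $g^\nu(x^\nu)\to g(x)$ along the sequence in the definition.

We say that $F$ is *convex in $y$* if $D$ is convex and $F(x,\cdot)$ is convex for each $x\in C$. It is a *Ky Fan function* if, in addition, $C$ is convex and $F(\cdot,y)$ is usc on $C$ for each $y\in D$. Let $\mathcal K_+$ be the class of Ky Fan functions with $C=D$ compact and $F(x,x)\ge0$ on $C$. Let $\mathcal K_0$ be the subclass with $F(x,x)=0$ on $C$.

Ky Fan's Inequality [10] says that $S(F)\neq\emptyset$ for $F\in\mathcal K_+$. Whenever $F(x,x)\le0$ on $C=D$ and $S(F)\ne\emptyset$, one has $M(F)=S(F)$. This applies in particular on $\mathcal K_0$.

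**Proposition 1** (properties of lop-limits) *Let functions $F^\nu$, convex in $y$, lop-converge to $F$. Then:*

(i) *$D$ is convex, and $F(x,\cdot)$ is convex and lsc on $\mathbb R^m$ for $x\in C$;*

(ii) *$F(\cdot,y)$ is usc on $\mathbb R^n$ for $y\in\operatorname{ri}D$;*

(iii) *if $C=D$ and $F^\nu\in\mathcal K_+$, then $F(x,x)\ge0$ on $\operatorname{ri}C$; if moreover $F^\nu\in\mathcal K_0$, then $F(x,x)\le0$ on $C$.*

*Proof* Assertion (i) holds because $F(x,\cdot)$ is an epi-limit of convex functions.

For (ii), suppose $x_j\to x$ and $F(x_j,y)>\gamma>F(x,y)$. Let $s_j$ be a subgradient of $F(x_j,\cdot)$ at $y$ that is parallel to $\operatorname{aff}D$. Passing to a subsequence, either all $s_j$ vanish or $s_j/|s_j|\to e$. In the first case put $w=y$ and $B=B(y,1)$. In the second, choose $t>0$ so small that $w=y+te\in\operatorname{ri}D$ and $F(x,w)<\gamma$, and put $B=B(w,t/2)$.

In both cases the subgradient inequality gives $\inf_BF(x_j,\cdot)>\gamma$ for large $j$. By (2), there are increasing indices $\nu_j$ and points $x_j'\to x$ with $\inf_BF^{\nu_j}(x'_j,\cdot)>\gamma$. Condition (a) then gives $F(x,w)\ge\gamma$, a contradiction.

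For (iii), let $x\in\operatorname{ri}C$ and $\delta>0$. For large $\nu$, Ky Fan's Inequality on $C^\nu\cap B(x,\delta)$ provides a point $z^\nu$ of that set with $F^\nu(z^\nu,\cdot)\ge0$ on $B(x,\delta)$. By (a), a cluster point $z_\delta$ satisfies $F(z_\delta,x)\ge0$. Let $\delta\to0$ and use (ii). The last assertion is (b) with $y^\nu=x^\nu$. □

For $F$ as in (i) and $z\in C$, we shall use the Moreau envelopes
$$e^k(z,y)=\inf_w\{F(z,w)+k|w-y|^2\}.$$
They are finite, convex and continuous in $y$, have infimum $g(z)$, and increase to $F(z,\cdot)$ as $k\to\infty$ [21, Theorems 1.25 and 2.26].

**Lemma 1** (a test for lop-convergence) *Let $F$ have property (i) above. There is a sequence $z_1,z_2,\dots$ in $C$, which may be required to include any given countable subset, with the following property. Put $Z^k=\{z_1,\dots,z_k\}$. Functions $F^k$ lop-converge to $F$ provided that*

(A) *$\limsup F^k(x^k,y)\le F(x,y)$ whenever $x^k\to x$ and $y\in\operatorname{ri}D$;*

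(B) *for each $z\in Z^k$ there is $z'\in B(z,1/k)$ with $F^k(z',y)\ge e^k(z,y)-(1+|y|)/k$ for all $y$.*

*If (B) holds with $1/k$ in place of $(1+|y|)/k$, and $g>-\infty$ on $C$, the convergence is ancillary-tight.*

*Proof* Given $x$ and $y\in D$, convexity provides $y_j\to y$ in $\operatorname{ri}D$ with $\limsup_jF(x,y_j)\le F(x,y)$. Thus (A) and a diagonal argument give (a).

Map $z\in C$ to $(z,g(z),e^1(z,\cdot),e^2(z,\cdot),\dots)$, and give the envelopes the topology of locally uniform convergence. The target space is separable and metrizable, so we can choose the $z_i$ with images dense in the image of $C$.

For $x\in C$, pick $x_k\in Z^k$ whose images converge to that of $x$. If $y^k\to y$, then for every $j$,
$$\liminf_ke^k(x_k,y^k)\ge\lim_ke^j(x_k,y^k)=e^j(x,y).$$
Letting $j\to\infty$ shows that the points $x_k'$ of (B) form a recovery sequence.

Under the last hypotheses, $\liminf g^k(x'_k)\ge g(x)$. Choose $y\in\operatorname{ri}D$ with $F(x,y)<g(x)+\varepsilon$. By (A), the set $\{y\}$ verifies tightness. □

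The relative interiors in Proposition 1 are needed. In particular, the assertion of [14, Theorem 8], that lop-limits of Ky Fan functions are Ky Fan functions, requires this correction. The conclusion of [14, Theorem 9] is unaffected.

**Example 1** (a lop-limit that is not a Ky Fan function) Let $F^\nu(x,y)=\max\{1-y/x,-1\}$ on $[1/\nu,1]^2$. Define $F$ on $[0,1]^2$ by the same formula for $x>0$, and by $F(0,\cdot)=-1$.

*Detail* The $F^\nu$ belong to $\mathcal K_0$ and satisfy (A), hence (a). The points $\max\{x,1/\nu\}$ form a recovery sequence for $x$. However, $F(x,0)=1$ for $x>0$, whereas $F(0,0)=-1$. □

## 3 Convergence of maxinf-points

Call $x\in C$ *coercive* if $\operatorname{argmin}F(x,\cdot)$ is nonempty and bounded, and set
$$\beta(F)=\sup\{g(x)\mid x\text{ is coercive}\},\qquad\sup\emptyset=-\infty.$$
Our first statement contains [14, Theorem 4], which is the case in which all points are tight.

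**Theorem 1** (localized tightness) *Let $F^\nu$ lop-converge to $F$, and let $\tau$ be the supremum of $g$ over the tight points. Then $\liminf\operatorname{val}F^\nu\ge\tau$. If $x^\nu\in M(F^\nu)$ converges to $\bar x$ along a subsequence $N$, then*
$$g(\bar x)\ge\limsup_{\nu\in N}\operatorname{val}F^\nu.$$
*In particular, when $\tau=\operatorname{val}F>-\infty$, one has $\bar x\in M(F)$ and $\operatorname{val}F^\nu\to g(\bar x)$ along $N$. If the $F^\nu$ are quasiconvex in $y$, every coercive point is tight, so that $\tau\ge\beta(F)$.*

*Proof* At a tight point, $\operatorname{val}F^\nu\ge g^\nu(x^\nu)\to g(x)$ along a suitable recovery sequence. The second inequality is (1), and the next assertion follows.

Now let $x$ be coercive, with recovery sequence $x^\nu$, and put $f^\nu=F^\nu(x^\nu,\cdot)$. Take a closed ball $B$ containing $\operatorname{argmin}F(x,\cdot)$ in its interior. Then $\inf_{\partial B}F(x,\cdot)>g(x)$. By (a) and (2), for large $\nu$ there is $y^\nu\in B$ with $f^\nu(y^\nu)<\inf_{\partial B}f^\nu$. A segment from $y^\nu$ to a point $y\notin B$ crosses $\partial B$, so quasiconvexity forces $f^\nu(y)>f^\nu(y^\nu)$. Hence $\inf_Bf^\nu=\inf f^\nu$. □

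For functions convex in $y$, these inequalities are the only restrictions.

**Theorem 2** (limits of maxinf-points and values) *Let $F:C\times D\to\mathbb R$ be the lop-limit of some sequence convex in $y$. For a nonempty closed set $K\subset\mathbb R^n$ and $\alpha\in\mathbb R$, the following are equivalent:*

(i) *$M(F^\nu)\to K$ and $\operatorname{val}F^\nu\to\alpha$ for some sequence, convex in $y$, that lop-converges to $F$;*

(ii) *$\alpha\ge\beta(F)$, and $g\ge\alpha$ on $K$;*

(iii) *assertion (i) holds for a sequence of Ky Fan functions on compact sets, with $C^\nu=D^\nu$ if $C=D$.*

*Proof* Theorem 1 shows that (i) implies (ii), and (iii) plainly implies (i). Assume (ii). Choose the sequence of Lemma 1 so that $z_1\in K$ and it includes a dense subset of $K$.

Put $d_z=0$ if $z$ is coercive. Otherwise let $d_z$ be a unit vector along which $F(z,\cdot)$ is nonincreasing; one exists by [20, Theorem 27.1(d)]. Put $c_z=0$ for $z\in K$ and $c_z=1$ otherwise. Define
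$$h^k_z=\begin{cases}F(z,\cdot)&\text{if }g(z)<\alpha,\\ \max\{F(z,\cdot)-\langle d_z,\cdot\rangle/k,\ \alpha\}-c_z/k&\text{if }g(z)\ge\alpha.\end{cases}$$
These functions are convex and lsc, and $|h_z^k(y)-F(z,y)|\le(1+|y|)/k$ on $D$.

When $g(z)\ge\alpha$, the function $h^k_z$ attains the minimum value $\alpha-c_z/k$. Indeed, if $z$ is coercive, then $g(z)=\alpha$ because $\alpha\ge\beta(F)$. If it is not, the first term of the maximum is unbounded below. So there is $y^k_z\in D$ with $h^k_z(y_z^k)=\alpha=\min h^k_z$ when $z\in K$, and with $h^k_z(y^k_z)<\alpha$ when $z\notin K$.

Let $D^k$ be the convex hull of the $y^k_z$, $z\in Z^k$, and of the first $k$ terms of a fixed dense sequence in $D$. Every point of $\operatorname{ri}D$ eventually belongs to $D^k$. Let $C^k=\operatorname{conv}Z^k$. If $C=D$, replace both sets by the convex hull of their union.

Choose $N_k\ge k$ such that $-N_k<\alpha$ and $-N_k\le h^k_z$ on $D^k$ for all $z\in Z^k$. On $C^k\times D^k$, define
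$$F^k(x,\cdot)=h^k_x\quad\text{if }x\in Z^k,\qquad F^k(x,\cdot)=-N_k\quad\text{otherwise}.$$
This is a Ky Fan function with $\operatorname{val}F^k=\alpha$ and $M(F^k)=K\cap Z^k\to K$. For $y\in D^k$ and all $x$,
$$F^k(x,y)\le\max\{F(x,y)+(1+|y|)/k,\,-k\}.$$
Thus (A) follows from Proposition 1(ii), while (B) holds with $z'=z$. □

**Corollary 1** (when tightness can be dropped) *Let $F$ be as in Theorem 2, with $\operatorname{val}F>-\infty$. The following property holds if and only if $\beta(F)=\operatorname{val}F$: for every sequence convex in $y$ that lop-converges to $F$, each cluster point $\bar x$ of maxinf-points lies in $M(F)$, and the values converge to $g(\bar x)$ along the corresponding subsequence.*

*Proof* Sufficiency is in Theorem 1. If $\beta(F)<\operatorname{val}F$, choose $x$ and $\alpha$ with $\beta(F)<\alpha<g(x)$, and apply Theorem 2 to $K=\{x\}$. □

**Example 2** (the two alternatives) The property in Corollary 1 holds for $(1-x^2)y^2+y$ on $[-1,1]\times\mathbb R$. It fails for the function $\sin x+(y+1)^{-1}$ on $[0,\infty)^2$ of [14, Example 2].

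*Detail* For the first function, the maxinf-point $0$ is coercive. Yet $g(\pm1)=-\infty$, so no sequence converges to this function ancillary-tightly. The second function has no coercive point. By Theorem 2, every nonempty closed subset of $[0,\infty)$ is a limit of maxinf-points of Ky Fan approximations. □

## 4 An index for Ky Fan's Inequality

From now on $C=D$. Call $F$ *regular* if it is convex in $y$, $F(\cdot,y)$ is usc on $\mathbb R^n$ for $y\in\operatorname{ri}C$, and $F(x,x)\ge0$ on $\operatorname{ri}C$. The members of $\mathcal K_+$ are regular, and so are their lop-limits by Proposition 1.

For regular $F$, convexity gives $g=\inf_{y\in\operatorname{ri}C}F(\cdot,y)$, so $S=S(F)$ is closed. Consider the convex sets
$$P(x)=\{y\in\operatorname{ri}C\mid F(x,y)<0\},\qquad x\in\mathbb R^n.$$
We have $x\notin P(x)$, and $P(x)\ne\emptyset$ exactly when $x\notin S$. The sets $\{x\mid y\in P(x)\}$ are open. As in [2], a finite partition of unity subordinate to them gives a continuous selection $p=\sum\psi_iy_i$ of $P$ on any compact set disjoint from $S$. We use the Brouwer degree and its standard properties [5, Chap. 1].

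**Definition 2** (index) Let $U$ be bounded and open, with $\partial U\cap S=\emptyset$. Put
$$\operatorname{ind}(F,U)=\deg(I-p,U,0),$$
where $p$ is continuous on $\operatorname{cl}U$ and is a selection of $P$ on $\partial U$.

Two selections are joined by a linear homotopy without fixed points on $\partial U$, so the index is well defined. If $U'\subset U$ is open and contains $S\cap U$, we may take $p$ to be a selection on all of $\operatorname{cl}U\setminus U'$. Excision and additivity of the degree then show that the index depends only on $S\cap U$, is additive, and vanishes when $S\cap U=\emptyset$.

A *piece* is a compact, relatively open subset of $S$. The pieces are exactly the sets $S\cap U$ above, so each has an index. If $C$ is bounded, then $S$ is a piece of index $1$: take for $U$ a ball containing $\operatorname{cl}C$, and deform $p$ linearly to a constant.

**Proposition 2** (invariance of the index) *Let $F^\nu$ and $F$ be regular and satisfy (a). Let $U$ be bounded and open, with $\partial U\cap S(F)=\emptyset$. Then, for large $\nu$, $\partial U\cap S(F^\nu)=\emptyset$ and $\operatorname{ind}(F^\nu,U)=\operatorname{ind}(F,U)$.*

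*Proof* Let $p$ be a continuous selection of $P$ on $\partial U$, and put $\delta=\min_{\partial U}|x-p(x)|>0$. Let $P^\nu$ be associated with $F^\nu$. We claim that for large $\nu$,
$$P^\nu(x)\cap B^\circ(p(x),\delta)\ne\emptyset\quad\text{for all }x\in\partial U.$$
Otherwise this fails along a subsequence at points $x^\nu\to x\in\partial U$. By (a), there are $y^\nu\to p(x)$ with $F^\nu(x^\nu,y^\nu)<0$ eventually. By convexity we can move $y^\nu$ into $\operatorname{ri}C^\nu$, by less than $1/\nu$, and keep this inequality. Since $|y^\nu-p(x^\nu)|\to0$, we have a contradiction.

A partition of unity now gives a continuous selection $p^\nu$ of $P^\nu$ on $\partial U$ with $|p^\nu-p|<\delta$. The linear homotopy from $I-p$ to $I-p^\nu$ has no zero on $\partial U$. □

For the converse we need a form of O'Neill's construction [18].

**Lemma 2** (prescribing zeros) *Let $O\subset\mathbb R^n$ be open and connected, and let $v:O\to\mathbb R^n$ be continuous with compact zero set. Let $A\subset O$ be finite, and if $A=\emptyset$ assume that $v$ has degree zero on $O$. Then $v$ can be changed on a compact subset of $O$ into a continuous map with zero set $A$.*

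*Proof* Changes on compact subsets preserve the degree. By smoothing near the zero set and applying Sard's theorem, we may assume that $v$ has finitely many zeros. Choose a closed ball $B\subset O$, centered at a point of $A$ if there is one.

Some homeomorphism of $O$, equal to the identity outside a compact set, carries the zeros into $\operatorname{int}B$. For $n\ge2$, move them one at a time along paths avoiding the others; for $n=1$ this is evident. After composing with its inverse, we may assume that all zeros lie in $\operatorname{int}B$.

If $A=\emptyset$, the restriction of $v$ to $\partial B$ has degree zero. By Hopf's theorem [13, Chap. 5], it has an extension to $B$ without zeros; for $n=1$, the endpoint values simply have the same sign. If $A\ne\emptyset$, extend the restriction homogeneously from the center, which becomes the only zero. Then multiply by $\min\{1,\operatorname{dist}(\cdot,A)/\varepsilon\}$ with $\varepsilon$ small. □

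**Proposition 3** (approximating vector fields) *Let $F$ be regular, with $\Omega=\operatorname{int}C\neq\emptyset$. Let $K$ be a closed subset of $S$ that meets every piece of nonzero index. There are continuous maps $w^k:\mathbb R^n\to\mathbb R^n$ with finite zero sets $A^k$, and compact sets $E^k\subset\Omega$, such that:*

(i) *$A^k\to K$;*

(ii) *$\limsup\langle w^k(x^k),y-x^k\rangle\le F(x,y)$ whenever $x^k\to x$ and $y\in\Omega$;*

(iii) *every point of $\Omega$ eventually belongs to $E^k$, and for each $x\notin E^k$ there is $y\in E^k$ with $\langle w^k(x),y-x\rangle<0$.*

*Proof* *Step 1: fields with the right degrees.* Choose nonempty compact convex sets $Q^\nu\subset\Omega$ that eventually contain each point of $\Omega$. Choose $\eta_\nu>0$ with $R^\nu=Q^\nu+B(0,\eta_\nu)\subset\Omega$.

For $z\in R^\nu$, let $s_z$ be a subgradient of $F(z,\cdot)$ at $z$. Since $F(z,z)\ge0$, we have $\langle s_z,y-z\rangle\le F(z,y)$ for $y\in C$. Cover $R^\nu$ by finitely many balls $B^\circ\big(z,1/(\nu(1+|s_z|))\big)$, and combine the corresponding $s_z$ by a partition of unity, as in [3]. This gives a continuous, compactly supported map $u^\nu$ with
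$$\langle u^\nu(x),y-x\rangle\le\sup_{|z-x|\le1/\nu}F(z,y)+1/\nu\qquad(x\in R^\nu,\ y\in C).$$

Let $\Pi^\nu$ be the projection onto $Q^\nu$, and put $v^\nu=u^\nu+\lambda_\nu(I-\Pi^\nu)$. For $y\in Q^\nu$ one has $\langle x-\Pi^\nu x,y-x\rangle\le-\operatorname{dist}(x,Q^\nu)^2$. So we can fix $\lambda_\nu>0$ so large that
$$\langle v^\nu(x),y-x\rangle\le-\nu\qquad(x\notin R^\nu,\ y\in Q^\nu).\tag{3}$$
These estimates and the upper semicontinuity of $F(\cdot,y)$ yield, also along subsequences,
$$\limsup\langle v^\nu(x^\nu),y-x^\nu\rangle\le F(x,y)\qquad(x^\nu\to x,\ y\in\Omega).\tag{4}$$
By (3), the zeros of $v^\nu$ form a compact subset of $\Omega$. By (4), their cluster points lie in $S$.

Let $U$ be as in Definition 2. Take a selection $p=\sum\psi_iy_i$ on $\partial U$, where $F(\cdot,y_i)<0$ on the compact support of $\psi_i$. By (4) and compactness, $\langle v^\nu(x),y_i-x\rangle<0$ on that support for large $\nu$. Hence $\langle v^\nu(x),x-p(x)\rangle>0$ on $\partial U$, and a linear homotopy gives
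$$\deg(v^\nu,U,0)=\operatorname{ind}(F,U)\quad\text{for large }\nu.\tag{5}$$

*Step 2: moving the zeros.* Fix $k$ and put
$$S_k=S\cup\{x\in\operatorname{cl}C\mid|x|\ge k\},\qquad W=\bigcup_{s\in S_k}B^\circ(s,1/k).$$
For every connected component $V$ of $W$, the set $V\cap\Omega$ is connected. Indeed, each ball meets $\Omega$ in a nonempty convex set. Two overlapping balls both contain the midpoint of their centers, which lies in $\operatorname{cl}\Omega$, so their intersection meets $\Omega$.

Call $V$ *near* if all its centers have norm less than $k$. There are finitely many near components. Each is bounded, and its boundary misses $S$. Choose $\nu=\nu(k)$, strictly increasing in $k$, so large that (5) holds for all near components and all zeros of $v=v^\nu$ lie in $W$. The latter is possible because zeros of norm at least $k$ belong to $S_k$, while the others can accumulate only on $S$.

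Only finitely many components contain zeros of $v$, and the zeros in each form a compact set. Select a finite set $A^k\subset W\cap\Omega$ such that:

- every point of $K\cap B(0,k)$ is within $2/k$ of $A^k$;
- every point of $A^k$ is within $1/k$ of $K$ or has norm greater than $k-1$;
- $A^k$ meets every component containing a zero of $v$, except possibly near components that miss $K$.

To do so, take points of $\Omega$ close to a finite net of $K\cap B(0,k)$. In each component that must be met, add a point of $\Omega$ close to a center that lies in $K$ or has norm at least $k$. The first two properties give (i).

If a near component $V$ misses $K$, the piece $S\cap V$ has index zero. By (5), $v$ then has degree zero on $V\cap\Omega$. We can therefore apply Lemma 2 in each of the finitely many sets $V\cap\Omega$ containing a zero of $v$ or a point of $A^k$. We obtain a continuous map $w$ with zero set $A^k$, equal to $v$ outside a compact set $T\subset W\cap\Omega$.

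Choose a continuous $\theta:\mathbb R^n\to(0,1]$, equal to $1$ outside $W$, with $\theta|w|\le1/k$ on $T$. Set $w^k=\theta w$ and $E^k=R^\nu\cup T$. Then (iii) follows from (3).

To prove (ii), let $x^k\to x$. If $x\notin S$, then eventually $w^k(x^k)=v^{\nu(k)}(x^k)$, and (4) applies. If $x\in S$, then $F(x,y)\ge0$ and
$$\langle w^k(x^k),y-x^k\rangle\le\max\big\{|y-x^k|/k,\ \langle v^{\nu(k)}(x^k),y-x^k\rangle\big\},\tag{6}$$
so (4) applies again. □

Put $G^k(x,y)=\langle w^k(x),y-x\rangle$. If $C^k$ is compact and convex with $E^k\subset\operatorname{int}C^k$, then
$$\{x\in C^k\mid G^k(x,\cdot)\ge0\text{ on }C^k\}=A^k.\tag{7}$$
Indeed, by (iii) both sets lie in $E^k$, and at an interior point of $C^k$ the inequality means $w^k(x)=0$.

## 5 Ky Fan's Inequality: the limit sets

In the constructions below we may assume that $\operatorname{int}C\neq\emptyset$, by working in $\operatorname{aff}C$. The index is unchanged, by the reduction property of the degree, because $p$ can be taken with values in $\operatorname{aff}C$. Lop-convergence within $\operatorname{aff}C$ implies lop-convergence in $\mathbb R^n$. If $C$ is a singleton, the only set satisfying the stated conditions is $K=C$, and the constant sequence realizes it.

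**Theorem 3** (limit sets: vanishing diagonal) *Let $F:C\times C\to\mathbb R$ be the lop-limit of some sequence in $\mathcal K_0$. For $K\subset\mathbb R^n$, the following are equivalent:*

(i) *$K$ is the outer limit of $M(F^\nu)$ for some sequence in $\mathcal K_0$ that lop-converges to $F$;*

(ii) *$K$ is a closed subset of $S(F)$ that meets every piece of nonzero index;*

(iii) *$M(F^\nu)\to K$ for some sequence of continuous functions in $\mathcal K_0$ that lop-converges to $F$, with $C^\nu\subset C$ and $M(F^\nu)$ finite.*

*If $g>-\infty$ on $C$, the convergence in (iii) can be made ancillary-tight.*

*Proof* Assume (i), and recall that $M(F^\nu)=S(F^\nu)$. The set $K$ is closed, and $K\subset S(F)$ by (1). If $\operatorname{ind}(F,U)\ne0$, Proposition 2 shows that $M(F^\nu)$ eventually meets $U$. A cluster point of such solutions lies in $S(F)\cap\operatorname{cl}U=S(F)\cap U$. This proves (ii). Clearly (iii) implies (i).

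Assume (ii). Take $Z^k$ from Lemma 1, and $w^k,A^k,E^k$ from Proposition 3. Let $C^k\subset C$ be a compact convex set that contains $Z^k$ and has $E^k$ in its interior. Put
$$N_k=k\big(k+\max\{|e^k(z,y)|\mid z\in Z^k,\ |y|\le k\}\big),$$
$$H^k(x,y)=\max_{z\in Z^k}\Big\{e^k(z,y)-\max\{e^k(z,x),0\}-N_k|x-z|\Big\}-\frac1k,$$
and define $F^k=\max\{G^k,H^k\}$ on $C^k\times C^k$.

The function $F^k$ is continuous and convex in $y$. Since $H^k(x,x)\le-1/k$ and $G^k(x,x)=0$, it belongs to $\mathcal K_0$, and $F^k(x,\cdot)$ agrees with $G^k(x,\cdot)$ near $x$. A local minimizer of a convex function is global, so $x$ minimizes one of these two functions on $C^k$ exactly when it minimizes the other. By (7), $M(F^k)=A^k\to K$.

It remains to check lop-convergence. For $y\in C$ with $|y|\le k$, the choice of $N_k$ gives
$$H^k(x,y)\le\max\Big\{\sup_{|z-x|\le1/k}F(z,y),\ -k\Big\}.$$
Together with Propositions 1(ii) and 3(ii),(iii), this proves (A). For $z\in Z^k$ we have $e^k(z,z)\le F(z,z)\le0$, and hence $F^k(z,\cdot)\ge e^k(z,\cdot)-1/k$. This is the stronger form of (B), and Lemma 1 completes the proof. □

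**Remark 1** (scope of the construction) When $C$ is compact, one may take $C^k=C$. When it is closed, truncations $C\cap B(0,r_k)$ will do. The construction uses only the properties of $F$ listed in Proposition 1, and $K=S(F)$ always satisfies (ii). Those properties therefore characterize the lop-limits on $C\times C$ of sequences in $\mathcal K_0$.

**Corollary 2** (existence of cluster points; stable solutions) *Let $F$ be as in Theorem 3, and let $\{F^\nu\}$ range over the sequences in $\mathcal K_0$ that lop-converge to $F$.*

(i) *The outer limit of $M(F^\nu)$ is nonempty for every sequence if and only if some piece has nonzero index. In that case $S(F)$ has a compact connected component whose distance to $M(F^\nu)$ tends to zero for every sequence.*

(ii) *A point $\bar x$ is a limit of points of $M(F^\nu)$ for every sequence if and only if each neighborhood of $\bar x$ contains a piece of nonzero index.*

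*Proof* By Proposition 2, every neighborhood of a piece of nonzero index eventually meets $M(F^\nu)$. This gives sufficiency in both equivalences. For necessity, apply Theorem 3 to $K=\emptyset$ in (i). In (ii), apply it to $K=S(F)\setminus O$, where $O$ is an open neighborhood of $\bar x$ containing no piece of nonzero index.

Now start with a piece $L_0$ of nonzero index. Split $L_{j-1}$ into its finitely many classes of points joined by chains with steps less than $1/j$. These classes are pieces, so by additivity one of them, $L_j$, has nonzero index. The intersection of the $L_j$ is nonempty, compact and connected. It is a component because each $L_j$ is open and closed in $S(F)$. Every neighborhood of it contains some $L_j$. □

For $a\in\mathbb R^n$, write $F_a(x,y)=F(x,y)-\langle a,y-x\rangle$. The next result needs no differentiability of the approximations, and its exceptional set does not depend on them.

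**Corollary 3** (full convergence for almost every tilt) *Let $F$ be as in Theorem 3, with $C$ closed. Suppose $\Phi:C\to\mathbb R^n$ is locally Lipschitz and, for each $x\in C$,*
$$F(x,y)=\langle\Phi(x),y-x\rangle+o(|y-x|)\quad\text{as }y\to x\text{ in }C.$$
*Then, for almost every $a$, one has $M(F^\nu_a)\to S(F_a)$ for all sequences $\{F^\nu\}\subset\mathcal K_0$ that lop-converge to $F$.*

*Proof* The $F^\nu_a$ belong to $\mathcal K_0$ and lop-converge to $F_a$. By (1) and Corollary 2(ii), it suffices to show that, for almost every $a$, all points of $S(F_a)$ are isolated and have index $\pm1$.

Let $\Pi$ be the projection onto $C$, and put $\Psi(z)=\Pi z-\Phi(\Pi z)+a$ and $q=\Pi\circ\Psi$. By convexity, $F_a(x,y)\ge\langle\Phi(x)-a,y-x\rangle$ on $C\times C$, and $S(F_a)$ is the fixed point set of $q$.

Let $p$ be a selection for $F_a$ as in Definition 2. At $x\in C\setminus S(F_a)$, both $p(x)-x$ and $q(x)-x$ have negative inner product with $\Phi(x)-a$. At $x\notin C$, both $p(x)$ and $q(x)$ lie in $C$. In either case the segment between them avoids $x$, so the index can be computed from $I-q$.

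By commutativity of the fixed point index [7], the fixed point sets of $\Pi\circ\Psi$ and $\Psi\circ\Pi=\Psi$ are homeomorphic, and corresponding isolated points have equal indices. Now $I-\Psi=\Lambda-a$, where $\Lambda=I-\Pi+\Phi\circ\Pi$ is the locally Lipschitz normal map [9].

By Rademacher's theorem and the area formula [8, Chap. 3], $\Lambda$ sends to a null set the points where it lacks an invertible derivative. For $a$ outside this set, every zero of $\Lambda-a$ is isolated and has degree $\pm1$. □

Under Ky Fan's hypothesis $F^\nu(x,x)\ge0$, the solution set $S(F^\nu)$ can be larger than $M(F^\nu)$. Its limits are governed by the coercive points as well as by the index.

**Theorem 4** (limit sets: nonnegative diagonal) *Let $F:C\times C\to\mathbb R$ be the lop-limit of some sequence in $\mathcal K_+$, and suppose $\dim C\ne1$. A set $K$ is the limit of $S(F^\nu)$, for some sequence in $\mathcal K_+$ lop-converging to $F$, if and only if*

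(i) *$K$ is a closed subset of $S(F)$ that meets every piece of nonzero index, and*

(ii) *$K$ contains every coercive point $x$ with $g(x)>0$.*

*Both conditions are necessary also when $\dim C=1$.*

*Proof* Necessity of (i) follows from (1) and Proposition 2, as in Theorem 3. A point $x$ as in (ii) is tight by Theorem 1, so $g^\nu(x^\nu)\to g(x)>0$ for some $x^\nu\to x$. This proves necessity of (ii).

For sufficiency, we may assume $\Omega=\operatorname{int}C\ne\emptyset$ and $n\ge2$. Write $S=S(F)$, and take $Z^k,w^k,A^k,E^k$ as before. To each $z\in Z^k$ we attach a point $z'$ and a convex function $h_z$. When $z\notin K$, we also attach a point $y_z\in\Omega$ such that
$$h_z(y_z)<0\quad\text{and}\quad G^k(z',y_z)<0.\tag{8}$$

If $z\in K$, put $z'=z$ and $h_z=F(z,\cdot)$.

If $z\notin S$, make the same choice, and fix $y_z\in\Omega$, independently of $k$, with $F(z,y_z)<0$. By Proposition 3(ii), we can replace the fields by a subsequence so that (8) holds for all $z\in Z^k\setminus S$.

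If $z\in S\setminus K$, put $h_z=F(z,\cdot)-\langle d_z,\cdot\rangle/k-1/k$, with $d_z$ as in the proof of Theorem 2. Either $z$ is coercive, and then $g(z)=0$ by (ii), or $h_z$ is unbounded below. In both cases $h_z(y_z)<0$ for some $y_z\in\Omega$.

For the points of this third kind, choose pairwise disjoint closed balls $B_z\subset\Omega\cap B^\circ(z,1/k)$ that avoid $A^k\cup Z^k\cup\{y_z\}$. Let $z'$ be the center of $B_z$. We modify $w^k$ inside $B_z$ in two steps.

First, multiply it by a continuous factor in $(0,1]$, equal to $1$ on $\partial B_z$, so that its norm is at most $1/k$ on the concentric ball of half the radius. Second, rotate its values on that smaller ball along a path of rotations. The path starts at the identity on the boundary and, at the center, turns $w^k(z')$ into the direction of $z'-y_z$. Such a path exists because $n\ge2$.

Now (8) holds, and the zero set is unchanged. The argument at (6) shows that Proposition 3(ii) still holds. So does Proposition 3(iii), once the balls $B_z$ are added to $E^k$.

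Let $C^k\subset C$ be compact and convex, containing $Z^k$ and the $y_z$, with $E^k$ in its interior. On $C^k\times C^k$, define
$$F^k(z',\cdot)=\max\{G^k(z',\cdot),h_z\}\quad(z\in Z^k),\qquad F^k(x,\cdot)=G^k(x,\cdot)\quad\text{for all other }x.$$
Raising a continuous function at finitely many values of $x$ leaves it usc in $x$, so $F^k\in\mathcal K_+$. By (7) and (8),
$$S(F^k)=A^k\cup(K\cap Z^k)\to K.$$
Finally, $|z'-z|\le1/k$ and $|h_z(y)-F(z,y)|\le(1+|y|)/k$ on $C$. These bounds give (B), and together with Propositions 1(ii) and 3(ii),(iii) they give (A). □

**Example 3** (dimension one) For $F(x,y)=y^2$ on $[-1,1]^2$, the set $K=\{1\}$ satisfies both conditions of Theorem 4 but is not a limit of solution sets.

*Detail* Here $g=0$ on $C$, and the only nonempty piece is $[-1,1]$. Let $F^\nu\in\mathcal K_+$ lop-converge to $F$. Fix $\varepsilon\in(0,1)$ and recovery sequences $a^\nu\to-\varepsilon$ and $b^\nu\to\varepsilon$.

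By epi-convergence and convexity, $F^\nu(a^\nu,\cdot)$ and $F^\nu(b^\nu,\cdot)$ are eventually nonnegative outside $(-\varepsilon/2,\varepsilon/2)$. If $S(F^\nu)$ missed $[a^\nu,b^\nu]$, a continuous selection $p$ of $P^\nu$ on this interval would satisfy $p(a^\nu)>a^\nu$ and $p(b^\nu)<b^\nu$. It would then have a fixed point, which is impossible. So $0$ belongs to every limit set. □

All these results translate to minsup-points by a change of sign. We close with a problem to which the convergence theorem of [14] cannot be applied, whatever the approximations.

**Example 4** (a noncoercive variational inequality) Let $F(x,y)=x^2(x^2-1)(y-x)$ on $\mathbb R\times\mathbb R$. For sequences in $\mathcal K_0$ that lop-converge to $F$, the possible limits of the sets of maxinf-points are exactly $\{-1,1\}$ and $\{-1,0,1\}$.

*Detail* The function is the lop-limit of its restrictions to $[-\nu,\nu]^2$, and $S(F)=M(F)=\{-1,0,1\}$. Since $g=-\infty$ elsewhere, no sequence converges to $F$ ancillary-tightly. The function $x-p(x)$ has the sign of $x^2(x^2-1)$, so the three solutions have indices $-1$, $0$ and $1$. Theorem 3 gives the assertion. In particular, every sequence in $\mathcal K_0$ that lop-converges to $F$ has exact maxinf-points converging to $-1$ and others converging to $1$. □

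## References

1. Attouch, H., Wets, R.: Convergence des points min/sup et de points fixes. C. R. Acad. Sci. Paris **296**, 657–660 (1983)
2. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
3. Cellina, A.: Approximation of set valued functions and fixed point theorems. Ann. Mat. Pura Appl. **82**, 17–24 (1969)
4. Cotrina, J., Fierro, R., López, R.: Sequential stability of the value function and the solution mapping in Berge's maximum theorem via variational convergence. arXiv:2608.25789 (2026)
5. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin (1985)
6. Diem, H.T.H., Khanh, P.Q.: Approximations of optimization-related problems in terms of variational convergence. Vietnam J. Math. **44**, 399–417 (2016)
7. Dold, A.: Fixed point index and fixed point theorem for Euclidean neighborhood retracts. Topology **4**, 1–8 (1965)
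8. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
9. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
10. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
11. Franek, P., Krčál, M.: Persistence of zero sets. arXiv:1507.04310 (2015)
12. Govindan, S., Laraki, R., Pahl, L.: O'Neill's theorem for games. arXiv:2312.03392 (2023)
13. Hirsch, M.W.: Differential Topology. Springer, New York (1976)
14. Jofré, A., Wets, R.J.-B.: Variational convergence of bivariate functions: lopsided convergence. Math. Program. **116**, 275–295 (2009)
15. Jofré, A., Wets, R.J.-B.: Variational convergence of bifunctions: motivating applications. SIAM J. Optim. **24**, 1952–1979 (2014)
16. Kinoshita, S.: On essential components of the set of fixed points. Osaka Math. J. **4**, 19–22 (1952)
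17. López, R.: Approximations of equilibrium problems. SIAM J. Control Optim. **50**, 1038–1070 (2012)
18. O'Neill, B.: Essential sets and fixed points. Am. J. Math. **75**, 497–509 (1953)
19. Pinelis, I.: A necessary and sufficient condition on the stability of the infimum of convex functions. arXiv:1307.3806 (2013)
20. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
21. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
22. Royset, J.O., Wets, R.J.-B.: Lopsided convergence: an extension and its quantification. Math. Program. **177**, 395–423 (2019)
23. Yu, J., Xiang, S.W.: On essential components of the set of Nash equilibrium points. Nonlinear Anal. **38**, 259–264 (1999)
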